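# A Short Existence Proof for Fractional-Competitive Equilibria in Nondegenerate Airspace Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maheshwari et al. (2024) allocate capacity-constrained airspace through a market in an artificial currency. Their main theoretical result is that this market has a fractional-competitive equilibrium. We prove it by applying Brouwer's theorem once, to an explicit map, and checking the equilibrium conditions in three short steps. The argument uses no correspondences, maximum theorem, duality theorem, limiting argument or Walras' law. We assume that the budgets, the capacities and the price of the outside option are positive. The original proof makes these assumptions implicitly, and we show that the statement is false if any one of them is dropped. If every vehicle also has positive value for the outside option, the same construction yields the fixed point whose existence their computational result assumes.

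**Key Words and Phrases:** Advanced Air Mobility, Competitive Equilibrium, Artificial Currency, Brouwer's Theorem

## 1 Introduction

Drones and air taxis compete for sectors and vertiports that can hold only a few vehicles at a time. For these advanced air mobility (AAM) services, Maheshwari et al. (2024) propose that a service provider give each vehicle a budget of air-credits and post a price on each edge of a time-extended graph. A vehicle may buy a mixture of routes, drop out, or save credits by buying an outside option. The mechanism rests on their Proposition 4.3, which asserts that a *fractional-competitive equilibrium* exists. At such an equilibrium every vehicle holds a best affordable bundle, no capacity is exceeded, and only full edges have positive prices.

Their proof rescales the market, shows that the budget correspondences are upper and lower semicontinuous, applies the theorems of Berge and Kakutani, and concludes with Walras' law. Most of this work is needed because a vehicle's affordable set moves with the prices. This leads to the following question:

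> Can existence be proved without studying how affordable sets or demands depend on prices?

It can. We give each vehicle one weight in $[0,1]$ that trades utility against cost, and we let it choose from a fixed set that contains all its affordable bundles. Bundles, weights and prices are updated together by an explicit continuous map. When budgets, capacities and the outside-option price are positive, every fixed point of this map gives an equilibrium (Proposition 4.2). The complete proof is in Appendix B.1.

The argument also repairs a step of the original proof, whose use of Walras' law leaves out the credits spent on the outside option (Remark 4.4).

### 1.1 Related Works

Maheshwari et al. adapt work of Jalota et al. (2023) on Fisher markets with linear constraints. The existence theorem there (Theorem 1 of the arXiv version) assumes that each good has a buyer who can take an unlimited amount of it, which fails for airspace. Another standard route to existence is through abstract economies (Debreu, 1952; Arrow and Debreu, 1954), as Zhao et al. (2023) do for Fisher markets. That route still requires continuity of the budget correspondences, together with a fixed-point theorem for set-valued maps. Geanakoplos (2003) replaces Kakutani's theorem by Brouwer's, but his map is defined by optimization over price-dependent budget sets. In contrast, our map is a polynomial followed by projection onto one fixed convex set, so its continuity is immediate.

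The closest works are those that treat multipliers as unknowns. Jofré, Rockafellar and Wets (2007) write Walrasian equilibrium as a variational inequality that includes budget multipliers, and they truncate it using estimates from the data. Filos-Ratsikas et al. (2021) construct an "OPT-gate", which solves a convex program at a Brouwer fixed point using bounded multipliers and a variable weight on the objective, in the manner of John (1948). They apply it to Arrow–Debreu markets and to the pseudo-market of Hylland and Zeckhauser (1979). Our update of bundles and weights is essentially a one-constraint version of their gate. We leave all price-independent constraints to the projection. One multiplier per vehicle then remains, it needs no estimate, and the analysis of the gate reduces to the observation that dropping out is free.

The other ingredients are also known. Our first step is the standard projection proof of the lemma of Hartman and Stampacchia (1966). Capping prices by the total money supply is familiar from pseudo-markets; see Vazirani and Yannakakis (2020). The correspondence between equilibria and fixed points of a budget-perturbed welfare problem is due to Jalota et al. (2020, 2023). Our contribution is to combine these devices into a short, complete proof for the airspace market.

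### 1.2 Organization

Section 2 recalls the model and Section 3 explains the idea. Section 4 states the results. Section 5 lists limitations and Section 6 concludes. Appendix A gives examples, and Appendix B contains the proofs.

## 2 Model of the Airspace Market

We use the model of Maheshwari et al. (2024, Section 4) with lighter notation. Let $U$ be the finite, nonempty set of vehicles and $E$ the finite edge set of the time-extended graph. Edge $e$ has capacity $\ell_e$, where $\ell_e=\infty$ if the edge is unconstrained. Vehicle $u$ has a budget $w_u$ and a finite set $R_u$ of routes. Each route $s$ is identified by its departing edge $e^*(s)$.

A *bundle* is a vector $\mathbf y\in\mathbb R_+^{E\cup\{\mathsf o,\varnothing\}}$. It lists the edge flows $y_e$, the amount $y_{\mathsf o}$ of the outside option, and the weight $y_\varnothing$ on dropping out. The bundles available to $u$ form the set

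$$
Y_u=\{\mathbf y\ge \mathbf 0:\ \sigma_u(\mathbf y)=1,\ \mathbf A_u\mathbf y=\mathbf 0\},
\qquad
\sigma_u(\mathbf y)=\sum_{s\in R_u}y_{e^*(s)}+y_\varnothing .
$$

The matrix $\mathbf A_u$ involves only the edge coordinates. It encodes the requirement that the feasible flows are exactly the mixtures of routes, with route $s$ receiving weight $y_{e^*(s)}$. In particular, $y_e\le 1$ on $Y_u$. The *drop-out bundle* $\mathbf d$, which has $d_\varnothing=1$ and all other coordinates zero, lies in every $Y_u$.

The utility of $u$ is the linear function

$$
f_u(\mathbf y)=\sum_{s\in R_u}v_{u,s}\,y_{e^*(s)}+v_{u,\mathsf o}\,y_{\mathsf o}+v_{u,\varnothing}\,y_\varnothing ,
$$

whose coefficients are nonnegative. We write $\nabla f_u$ for its constant gradient.

A *price vector* $\mathbf p$ consists of edge prices $p_e\ge0$, a given outside-option price $p_{\mathsf o}$, and $p_\varnothing=0$. Only the edge prices are to be determined. A bundle $\mathbf y\in Y_u$ is *affordable* for $u$ if $\mathbf p^\top\mathbf y\le w_u$.

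We call the market *nondegenerate* if $p_{\mathsf o}>0$, every $w_u>0$, and every $\ell_e\in(0,\infty]$.

## 3 High-level Overview of the Proof

In place of a budget constraint, vehicle $u$ receives a weight $t_u\in[0,1]$ and maximizes

$$
(1-t_u)\times\text{utility}\;-\;t_u\times\text{cost}.
$$

Its weight rises when it overspends and falls when it underspends. Likewise, an edge's price rises when the edge is overloaded and falls when it has room. Prices are capped at the level where a full edge would collect all the credits in the market.

Brouwer's theorem gives a rest point of these adjustments. At a rest point, a constraint can be violated only if its weight or price has reached the cap. But a vehicle with $t_u=1$ cares only about cost and spends nothing, so no vehicle overspends. An overloaded edge at its price cap would then collect more credits than exist, so no edge is overloaded.

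## 4 Equilibrium: Definition and Analysis

The following is Definitions 4.1 and 4.2 of Maheshwari et al. in our notation.

**Definition 4.1.** Bundles $\mathbf x_u\in Y_u$ and a price vector $\mathbf p$ form a *fractional-competitive equilibrium* if:

- (i) for every $u$, the bundle $\mathbf x_u$ is affordable and maximizes $f_u$ among the affordable bundles;
- (ii) for every $e$, we have $\sum_u x_{u,e}\le \ell_e$;
- (iii) for every $e$ with $p_e>0$, we have $\sum_u x_{u,e}=\ell_e$.

### 4.1 Existence of Fractional-Competitive Equilibrium

**Proposition 4.2** (Maheshwari et al., 2024, Proposition 4.3). *Every nondegenerate market has a fractional-competitive equilibrium.*

The proof follows Section 3 and is given in Appendix B.1. It places no positivity condition on the valuations. Leftover credits can be spent on the outside option without lowering utility, so the budgets can also be made to hold with equality.

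**Remark 4.3.** The original statement does not list nondegeneracy as a hypothesis. Its proof, however, divides by $p_{\mathsf o}$, by each $\ell_e$, and, in the lower semicontinuity step, by a quantity that tends to $w_u$. Appendix A shows that the statement fails if any one of the three conditions is dropped. Zero capacities, which can arise after earlier auctions, may be allowed when every $v_{u,\mathsf o}>0$. Separately, Proposition 4.2 holds for arbitrary matrices $\mathbf A_u$ on the edge coordinates. Both extensions are proved in Appendix B.2.

**Remark 4.4.** Written in the unscaled variables, the original proof restricts prices to the simplex $\sum_e p_e\ell_e=\sum_u w_u$ and uses the identity $\sum_{u}\sum_{e} p_ex_{u,e}=\sum_u w_u$. This identity omits spending on the outside option, and in Example A.1 no equilibrium lies on that simplex. Our proof uses only that total spending is at most $\sum_u w_u$.

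### 4.2 Fixed Points of the Budget-Adjusted Welfare Problem

This subsection is not needed for Proposition 4.2. To compute equilibria, Maheshwari et al. consider the following convex program, with parameter $\omega\in\mathbb R_+^U$:

$$
\max\ \sum_{u}\Big((w_u+\omega_u)\log f_u(\mathbf x_u)-p_{\mathsf o}x_{u,\mathsf o}\Big)
\quad\text{s.t.}\quad \mathbf x_u\in Y_u\ \ \forall u,\qquad \sum_u x_{u,e}\le\ell_e\ \ \forall e. \tag{1}
$$

Call $(\mathbf x,\mathbf p,\lambda)$ an *optimal triple* for $\omega$ if $\mathbf x$ solves (1) with Lagrange multipliers $p_e$ for the capacities and $\lambda_u$ for the constraints $\sigma_u(\mathbf x_u)=1$.

**Proposition 4.5.** *Consider a nondegenerate market.*

1. *If $(\mathbf x,\mathbf p,\lambda)$ is an optimal triple for $\omega\in\mathbb R_+^U$ and $\lambda=\omega$, then $(\mathbf x,\mathbf p)$ is a fractional-competitive equilibrium.*
2. *If $v_{u,\mathsf o}>0$ for every $u$, then some $\omega\in\mathbb R_+^U$ has an optimal triple with $\lambda=\omega$.*

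Part 1 is Proposition 4.5 of Maheshwari et al., and our proof condenses theirs. Part 2 supplies the fixed point that they assume, by reading it off from the weights $t_u$. Both parts are proved in Appendix B.3.

## 5 Limitations

- (i) The proof is not constructive. We make no claim that iterating our map, or the algorithm of Maheshwari et al., converges.
- (ii) Like the original result, ours concerns fractional allocations only.
- (iii) The multipliers of (1) need not be unique. Proposition 4.5 gives $\lambda=\omega$ for some choice of them, which need not be the one a solver returns.

## 6 Conclusions

Equilibrium in a nondegenerate airspace market follows from Brouwer's theorem and two features of the model: dropping out is free, and the supply of credits is finite. The first keeps every vehicle within its budget, and the second keeps every edge within its capacity.

## Appendix A. Simple Examples

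In each example, all vehicles have the same single route, of value $1$, and dropping out has value $0$. Only one edge $e$ of the graph is constrained, and it lies on this route. By condition (iii), all other edges have price zero in any equilibrium. Unless stated otherwise, there is one vehicle and $w_u=\ell_e=p_{\mathsf o}=v_{u,\mathsf o}=1$.

**Example A.1 (all edge prices vanish).** Let $\ell_e=2$. The load on $e$ is at most $1$, so every equilibrium has $p_e=0$.

**Example A.2 (free outside option).** Let $p_{\mathsf o}=0$. Utility is unbounded on the affordable bundles, so (i) cannot hold.

**Example A.3 (zero budgets).** Take two vehicles with zero budgets. If $p_e=0$, both take the whole route and (ii) fails. If $p_e>0$, neither can afford any of it and (iii) fails.

**Example A.4 (zero capacity).** Let $\ell_e=0$ and $v_{u,\mathsf o}=0$. At any price the vehicle demands $1/\max\{1,p_e\}>0$ of the route, so (ii) fails.

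## Appendix B. Proof of Theoretical Results

### B.1 Proof of Proposition 4.2

We use two textbook facts about a nonempty compact convex set $K\subset\mathbb R^n$.

- *Brouwer's theorem* (Brouwer, 1911). Every continuous map $K\to K$ has a fixed point.
- *Projection.* The nearest-point map $\Pi:\mathbb R^n\to K$ is continuous, and $(\xi-\Pi\xi)^\top(\mathbf z'-\Pi\xi)\le0$ for all $\xi\in\mathbb R^n$ and $\mathbf z'\in K$.

**Proof.** Give the unconstrained edges price zero, so that (ii) and (iii) hold for them. Let $W=\sum_u w_u$ and

$$
X_u=\{\mathbf y\in Y_u:\ p_{\mathsf o}y_{\mathsf o}\le 2w_u\}.
$$

This set is compact and convex. It contains $\mathbf d$, and at any prices it contains every bundle affordable for $u$. For a point $\mathbf z=(\mathbf x,\mathbf t,\mathbf p)$ of

$$
K=\prod_{u\in U}X_u\ \times\ [0,1]^U\ \times\prod_{e:\ \ell_e<\infty}[0,\,W/\ell_e],
$$

let $F(\mathbf z)$ be the vector whose components in the positions of $\mathbf x_u$, $t_u$ and $p_e$ are, respectively,

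$$
(1-t_u)\nabla f_u-t_u\mathbf p,\qquad
\mathbf p^\top\mathbf x_u-w_u,\qquad
\sum_u x_{u,e}-\ell_e .
$$

By Brouwer's theorem, the map $\mathbf z\mapsto\Pi(\mathbf z+F(\mathbf z))$ has a fixed point $\mathbf z=(\mathbf x,\mathbf t,\mathbf p)$. The projection inequality gives $F(\mathbf z)^\top(\mathbf z'-\mathbf z)\le0$ for all $\mathbf z'\in K$. Varying one factor of $K$ at a time, we obtain:

- **(a)** $\mathbf x_u$ maximizes $(1-t_u)f_u(\mathbf y)-t_u\,\mathbf p^\top\mathbf y$ over $\mathbf y\in X_u$.
- **(b)** $t_u=1$ if $\mathbf p^\top\mathbf x_u>w_u$, and $t_u=0$ if $\mathbf p^\top\mathbf x_u<w_u$.
- **(c)** $p_e=W/\ell_e$ if $\sum_u x_{u,e}>\ell_e$, and $p_e=0$ if $\sum_u x_{u,e}<\ell_e$.

*Budgets.* Suppose $t_u=1$. By (a), $\mathbf x_u$ is a cheapest bundle in $X_u$, so $\mathbf p^\top\mathbf x_u\le\mathbf p^\top\mathbf d=0<w_u$. Then (b) gives $t_u=0$, a contradiction. Hence $t_u<1$, and $\mathbf x_u$ is affordable by (b).

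*Optimality.* If $\mathbf y$ is affordable for $u$, then (a) and (b) give

$$
(1-t_u)\big(f_u(\mathbf y)-f_u(\mathbf x_u)\big)\ \le\ t_u\big(\mathbf p^\top\mathbf y-\mathbf p^\top\mathbf x_u\big)\ \le\ t_u\big(w_u-\mathbf p^\top\mathbf x_u\big)\ =\ 0 .
$$

Since $t_u<1$, this proves (i).

*Capacities.* If $\sum_u x_{u,e}>\ell_e$, then (c) and affordability give

$$
W=p_e\ell_e<p_e\sum_u x_{u,e}\le\sum_u\mathbf p^\top\mathbf x_u\le W,
$$

which is impossible. This proves (ii), and (iii) then follows from (c). ∎

### B.2 Proof of the Extensions in Remark 4.3

*Zero capacities.* Assume that $p_{\mathsf o}$ and all $w_u$ and $v_{u,\mathsf o}$ are positive. Delete the edges of capacity zero and the routes that use them, and apply Proposition 4.2. Then restore these edges and routes, giving each restored edge a price $P\ge0$ such that $P\ge p_{\mathsf o}v_{u,s}/v_{u,\mathsf o}$ for all $u$ and $s\in R_u$. The allocated bundles cost the same as before, and (ii) and (iii) hold.

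Suppose an affordable bundle puts weight $q$ on a restored route $s$. Moving that weight to $\varnothing$ loses at most $qv_{u,s}$ in utility and frees at least $qP$ credits. Spent on the outside option, these credits yield utility at least $qPv_{u,\mathsf o}/p_{\mathsf o}\ge qv_{u,s}$. So every affordable bundle is no better than an affordable bundle that avoids the restored routes, and (i) holds. ∎

*Arbitrary matrices.* In Appendix B.1, the description of flows as mixtures of routes served only to make $X_u$ bounded. In general $X_u$ is a nonempty polyhedron, so by the Minkowski–Weyl theorem it is the sum of a polytope $Q_u$ and its recession cone. A vector $\mathbf r$ in that cone satisfies $\mathbf r\ge\mathbf 0$, $r_{\mathsf o}=0$ and $\sigma_u(\mathbf r)=0$. Hence $f_u(\mathbf r)=0$ and $\mathbf p^\top\mathbf r\ge0$. Every affordable bundle therefore has the same utility as some affordable point of $Q_u$, and the proof applies with $\operatorname{conv}(Q_u\cup\{\mathbf d\})$ in place of $X_u$. ∎

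### B.3 Proof of Proposition 4.5

Let $C_u=\{\mathbf y\ge\mathbf 0:\mathbf A_u\mathbf y=\mathbf 0\}$. The Lagrangian of (1) separates over vehicles. Thus $(\mathbf x,\mathbf p,\lambda)$ is an optimal triple exactly when (ii) and (iii) hold and each $\mathbf x_u$ lies in $Y_u$, has $f_u(\mathbf x_u)>0$, and maximizes

$$
(w_u+\omega_u)\log f_u(\mathbf y)-\mathbf p^\top\mathbf y-\lambda_u\sigma_u(\mathbf y)
$$

over $C_u$. This function is concave and $C_u$ is a convex cone. Writing $\gamma_u=(w_u+\omega_u)/f_u(\mathbf x_u)>0$, maximality is therefore equivalent to the first-order condition

$$
\gamma_uf_u(\mathbf y)\le\mathbf p^\top\mathbf y+\lambda_u\sigma_u(\mathbf y)\quad\text{for all }\mathbf y\in C_u,\quad\text{with equality at }\mathbf y=\mathbf x_u. \tag{2}
$$

*Part 1.* Let $\lambda=\omega$. The equality in (2) gives $\mathbf p^\top\mathbf x_u=w_u$. For affordable $\mathbf y$, the inequality gives $\gamma_uf_u(\mathbf y)\le w_u+\omega_u=\gamma_uf_u(\mathbf x_u)$. This proves (i).

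*Part 2.* Take $(\mathbf x,\mathbf t,\mathbf p)$ from Appendix B.1. Since $\mathbf x_u$ is affordable, the constraint $p_{\mathsf o}y_{\mathsf o}\le2w_u$ is slack at $\mathbf x_u$. A local maximum of a linear function on a convex set is global, so (a) holds over all of $Y_u$. As $v_{u,\mathsf o}>0$, the function $f_u$ is unbounded on $Y_u$, and so $t_u>0$. By (b), $\mathbf p^\top\mathbf x_u=w_u$. Set

$$
\gamma_u=\frac{1-t_u}{t_u}>0,\qquad \omega_u=\lambda_u=\gamma_uf_u(\mathbf x_u)-w_u .
$$

Then (a) says that $\gamma_uf_u(\mathbf y)\le\mathbf p^\top\mathbf y+\lambda_u$ on $Y_u$, with equality at $\mathbf x_u$. Taking $\mathbf y=\mathbf d$ shows that $\omega_u\ge0$. Hence $f_u(\mathbf x_u)>0$ and $\gamma_u=(w_u+\omega_u)/f_u(\mathbf x_u)$.

Finally, for $\mathbf y\in C_u$ and $\varepsilon>0$, apply this inequality to $(\mathbf y+\varepsilon\mathbf d)/(\sigma_u(\mathbf y)+\varepsilon)\in Y_u$. Clearing the denominator and letting $\varepsilon\to0$ gives (2). So $(\mathbf x,\mathbf p,\lambda)$ is an optimal triple for $\omega$ with $\lambda=\omega$. ∎
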